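# A SHORT PROOF OF EXACTNESS FOR ZIKAN'S PLANAR "LEAST-SQUARES" REGISTRATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least-squares registration of two planar images of $k$ points each asks for the best rotation, scaling, and one-to-one matching. Zikan reduced this problem to a bilinear one and solved it exactly by a parametric sweep. We derive both the reduction and the exactness of the sweep from one use of the Cauchy–Schwarz inequality and its equality case. No Procrustes theorem, conical subdivision, or convex hull is needed, and ties may be broken arbitrarily. As a supplement, we simplify the central step in the proof of Bhattacharjee, Campbell, and Shome that, for $k\ge2$, some list of at most $k(k-1)$ matchings contains an optimum for every rotation.

## 1. Background of the Problem

Two sets of $k$ points are given in the plane, with no indication of which point corresponds to which. How should the second set be moved, scaled, and matched to the first so that the sum of the squared distances is least?

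For a known matching this is a *Procrustes problem*, of the kind solved by GREEN [3] and SCHÖNEMANN [5]. For a known transformation it is an *assignment problem*. ZIKAN and SILBERBERG [8] approximated the joint optimum, and ZIKAN [7] found it exactly by following the optimal assignment along a closed curve. Our subject is his main theorem [7, Theorem 4], together with the exactness of his algorithm.

We regard the images as complex vectors $A=(a_1,\dots,a_k)$ and $B=(b_1,\dots,b_k)$, with euclidean norms $\|A\|$ and $\|B\|$. Points may be repeated. The scalar product of two complex numbers is $\langle p,q\rangle=\operatorname{Re}(p\bar q)$. Multiplication by a complex number $r$ represents a rotation and a scaling.

Let $X$ be the set of nonnegative $k\times k$ matrices whose rows and columns sum to one. By BIRKHOFF [2], the vertices of $X$ are the permutation matrices. We identify a permutation $\sigma$ with the vertex having $x_{j\sigma(j)}=1$ for all $j$. Define

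$$F(r,x)=\sum_{j,l}x_{jl}\,|a_j-rb_l|^2,\qquad G(r,x)=-\sum_{j,l}x_{jl}\,\langle a_j,rb_l\rangle. \tag{1-1}$$

We say that $x$ is *optimal at $r$* if it minimizes $G(r,\cdot)$ over $X$. The three registration problems of [7] are

$$\text{(a) }\min_{|r|=1}\min_{x\in X}G(r,x),\qquad \text{(b) }\min_{|r|=1}\min_{x\in X}F(r,x),\qquad \text{(c) }\min_{r\in\mathbb C}\min_{x\in X}F(r,x). \tag{1-2}$$

Translation is removed by centering. If both centroids are at the origin, then replacing $rb_l$ by $rb_l+t$ adds exactly $k|t|^2$ to $F$. None of the results below requires centered images.

## 2. On the Known Proofs

The proof in [7] starts from the Procrustes theorem for a fixed matching, which is quoted from [8]. Three auxiliary results and a chain of inequalities then carry optimality between $F$ and $G$ and between different scales. The sweep is justified separately, by a conical subdivision of the plane and a continuity argument on its cells.

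The simplest treatment we know is that of BHATTACHARJEE, CAMPBELL, and SHOME [1, Section 4]. They represent each matching by a complex *correlation*, optimize the rotation and scale for that matching, and form the convex hull of all the correlations. By convexity of the modulus, a vertex of this polygon gives the optimum. To justify the sweep in this way, one adds that the sweep visits every vertex.

We keep the correlation, which already occurs in the formulas of [7], and the criterion of largest modulus used in [1]. We dispense with the polygon and the subdivision, because only *one ray* of parameters matters. The reason is that a farthest point of any compact set is the only maximizer of the projection onto its own direction. This observation is classical in the theory of exposed points; see STRASZEWICZ [6]. It lets one short argument prove both of Zikan's results, in Sections 3 and 4. The saving over [7] is considerable. The saving over [1] is modest, since that argument is already brief.

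Zikan proved no bound on the length of the sweep. A sharp bound of $k(k-1)$ on the number of matchings needed is the principal theorem of [1], where it answers a question of Rote. In Section 5 we prove this bound by the strategy of [1], with a more elementary argument for its central lemma. The main theorem does not depend on that section.

## 3. The Bilinear Functional and the Main Theorem

Define the *correlation* of $x\in X$ by

$$z(x)=\sum_{j,l}x_{jl}\,a_j\bar b_l .$$

Expanding (1-1), and using the unit row and column sums, gives

$$G(r,x)=-\langle z(x),r\rangle,\qquad F(r,x)=\|A\|^2+|r|^2\|B\|^2+2G(r,x). \tag{3-1}$$

If $B=0$, both functionals are constant, so in this section and the next we assume $B\ne0$. Put

$$e(x)=\frac{z(x)}{|z(x)|},\qquad r(x)=\frac{z(x)}{\|B\|^2}, \tag{3-2}$$

where $e(x)$ may be any number of modulus one if $z(x)=0$. Call $x$ *globally optimal* if $\{e(x),x\}$ solves problems (a) and (b), and $\{r(x),x\}$ solves problem (c).

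**Theorem 1.** *Let $A,B\in\mathbb C^k$ with $B\neq0$. There is a complex number $u$ of modulus one such that, for every $s>0$, each of the following conditions makes $x^*\in X$ globally optimal:*

*(i) $x^*$, together with some $r$, solves $\min_{|r|=s}\min_{x\in X}G(r,x)$;*

*(ii) $x^*$ is optimal at $su$.*

**Proof:** Let $y$ maximize $|z|$ on the compact set $X$, and put $M=|z(y)|$ and $u=e(y)$. Under either condition, $G(r_0,x^*)\le G(su,y)$ for some $r_0$ of modulus $s$. Hence

$$s\,|z(x^*)|\ \ge\ \langle z(x^*),r_0\rangle\ \ge\ \langle z(y),su\rangle\ =\ sM,$$

and so $|z(x^*)|=M$. By (3-1), all $r\in\mathbb C$ and $x\in X$ satisfy

$$G(r,x)\ge-|r|M,\qquad F(r,x)\ge\|A\|^2+|r|^2\|B\|^2-2|r|M,$$

with equality in both when $x=x^*$ and $r=|r|\,e(x^*)$. Taking $|r|=1$ settles (a) and (b). The quadratic on the right is least at $|r|=M/\|B\|^2$, which settles (c). □

For a permutation $\sigma$ we have $z(\sigma)=\sum_j a_j\bar b_{\sigma(j)}$. Thus $e(\sigma)$, $|r(\sigma)|$, and $r(\sigma)$ are the quantities (3-15), (3-16), and (3-17) of [7]. Part (i) is therefore Zikan's Theorem 4, extended to solutions that are not vertices and to zero correlations. Part (ii) gives the algorithm.

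## 4. The Algorithm

In our notation, the method of [7] reads as follows.

**ALGORITHM**

STEP 1: *Fix a closed polygonal curve $\gamma$ that encloses the origin and does not pass through it.*

STEP 2: *Find a permutation that is optimal at one point of $\gamma$.*

STEP 3: *Follow $\gamma$, updating the permutation. Record a list that contains, for each $r\in\gamma$, a permutation optimal at $r$.*

STEP 4: *Among the recorded $\sigma$, return the best pair $\{e(\sigma),\sigma\}$ for (a) and (b), and the best pair $\{r(\sigma),\sigma\}$ for (c).*

**Corollary 2.** *For $B\ne0$, the algorithm solves the three problems (1-2), however ties are broken.*

**Proof:** The curve meets the ray $\{su:s>0\}$. The permutation recorded there is globally optimal by Theorem 1(ii). Step 4 compares its pairs with other feasible pairs only, and so returns optimal ones. □

Some comments on the steps are in order.

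*Step 1.* The proof uses only that $\gamma$ meets every open ray from the origin.

*Steps 2 and 3.* The statements of [7] about cells (Theorem 5 and Proposition 6 there) are no longer needed, but they are easily recovered. A *cell* consists of all $r$ with a given set of optimal permutations. By (3-1) it is defined by homogeneous linear equations and strict inequalities, so it is a convex cone. There are finitely many cells, so $u$ lies in the closure of a two-dimensional one. Any permutation optimal on that cell is optimal at $u$, and hence globally optimal.

*Step 4.* By (3-1), the three objective values of $\sigma$ are

$$-|z(\sigma)|,\qquad \|A\|^2+\|B\|^2-2|z(\sigma)|,\qquad \|A\|^2-|z(\sigma)|^2/\|B\|^2 .$$

It is therefore enough to retain one recorded permutation with the largest $|z(\sigma)|$.

## 5. On the Number of Matchings

The bound in this section is due to [1, Section 5]. So are the reduction to generic images, the phase function, and the plan of showing that each change of matching traces a simple polygon of fixed orientation.

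Our contribution is the proof of Lemma 4. In [1], simplicity of the polygon is obtained from a power diagram built from an optimal dual solution. The change of phase is then evaluated by deforming the polygon into a regular one. Here one exchange inequality gives both simplicity and orientation, and a direct sum of angles replaces the deformation.

We use three elementary facts about a simple polygon (see, e.g., O'ROURKE [4]). A line that avoids its vertices alternately enters and leaves it. It can be cut into triangles by diagonals. Its signed turning angles sum to $-2\pi$ when it is traversed clockwise.

Let $k\ge3$. Call $(A,B)$ *generic* if no line contains the correlations of three distinct permutations. The correlations of distinct permutations are then distinct. Consequently the $a_j$ are distinct, and so are the $b_j$.

**Lemma 3.** *For $k\ge3$, generic pairs are dense in $\mathbb C^k\times\mathbb C^k$.*

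**Proof:** For distinct permutations $\rho,\sigma,\tau$, the signed area of the triangle $z(\rho),z(\sigma),z(\tau)$ is a polynomial in the real coordinates of $(A,B)$. It suffices to show that none of these polynomials vanishes identically. Take $B$ real with distinct entries. Its three rearrangements are distinct points of a sphere, so they are not collinear. The linear equations $z(\sigma)-z(\rho)=1$ and $z(\tau)-z(\rho)=i$ can therefore be solved for $A$. □

Fix a generic pair and let $r=e^{i\theta}$. The optimal permutations are those that maximize the *score* $\langle z(\sigma),e^{i\theta}\rangle$. The maximizer is unique except at finitely many angles per turn, which we call *ties*. At a tie exactly two permutations are optimal. Their scores differ by a nonzero sinusoid, so one is optimal just before the tie and the other just after it.

Away from ties, let $\sigma$ be optimal at $e^{i\theta}$ and define the *phase*

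$$\Phi(\theta)=\sum_{j<l}\operatorname{Arg}\frac{e^{i\theta}(b_{\sigma(j)}-b_{\sigma(l)})}{a_j-a_l}. \tag{5-1}$$

Exchanging two partners cannot raise the score, so each quotient has nonnegative real part. Each term thus lies in $[-\pi/2,\pi/2]$ and grows at unit rate between ties.

**Lemma 4.** *For a generic pair with $k\ge3$, the phase drops by at least $\pi$ at every tie.*

**Proof:** Rotate and renumber $B$ so that the tie is at $\theta=0$, with the identity optimal before it and $\sigma$ optimal after it. Put $d_j=b_{\sigma(j)}-b_j$. The score of $\sigma$ minus that of the identity is $\sum_j\langle a_j,e^{i\theta}d_j\rangle=\sin\theta\sum_j\langle a_j,id_j\rangle$. Therefore

$$\sum_j\big(\operatorname{Re}a_j\operatorname{Im}d_j-\operatorname{Im}a_j\operatorname{Re}d_j\big)<0. \tag{5-2}$$

At the tie, each cycle of $\sigma$, applied alone, changes the score of the identity by a nonpositive amount. These amounts sum to zero, so each cycle alone is optimal. Hence $\sigma$ has just one nontrivial cycle.

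Let $E_j$ be the directed segment from $b_j$ to $b_{\sigma(j)}$. The segments of the cycle form a closed polygon $\Gamma$, and the others are single points.

*The exchange inequality.* The midpoint of the two optimal vertices of $X$ is also optimal. Let $j\ne l$, $p\in\{j,\sigma(j)\}$, and $q\in\{l,\sigma(l)\}$. In the midpoint, subtract $1/2$ from the entries $(j,p)$ and $(l,q)$, and add $1/2$ to the entries $(j,q)$ and $(l,p)$. The result lies in $X$, so optimality gives $\langle a_j-a_l,b_p-b_q\rangle\ge0$. Taking convex combinations, we obtain

$$\big\langle a_j-a_l,\ (b_j+sd_j)-(b_l+td_l)\big\rangle\ge0\qquad(0\le s,t\le1). \tag{5-3}$$

Suppose that $\sigma$ is not the transposition $(j\,l)$. Then (5-3) is strict at $(s,t)=(0,0)$ and $(1,1)$, since otherwise an exchange of two partners would give a third optimal permutation. The left side is affine in $(s,t)$, so it can vanish only at $(1,0)$ or $(0,1)$. Thus $E_j$ and $E_l$ can meet only where one ends and the other begins. In particular, $\Gamma$ is simple unless $\sigma$ is a transposition.

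*The sum of angles.* Let $\omega_j(v)$ be the signed angle that $E_j$ subtends at a point $v$, taken to be zero if $v\in E_j$. Put $\Omega(v)=\sum_j\omega_j(v)$. Let $\Delta_{jl}=\Delta_{lj}$ be the jump of the term of (5-1) belonging to $\{j,l\}$.

If $j\neq l$ and $\sigma(j)\ne l$, move $(s,t)$ along the sides of the square from $(0,0)$ through $(1,0)$ to $(1,1)$. The quotient

$$\frac{(b_j+sd_j)-(b_l+td_l)}{a_j-a_l}$$

stays nonzero and in the closed right half-plane. Its principal argument therefore varies continuously, and

$$\Delta_{jl}=\omega_j(b_l)+\omega_l(b_{\sigma(j)}).$$

The right side is zero in the excluded cases $l=j$ and $l=\sigma(j)$. Summing over ordered pairs, we find that the jump $\Delta\Phi$ of the phase satisfies

$$2\,\Delta\Phi=2\sum_l\Omega(b_l)+T,\qquad\text{where}\quad T=\sum_{j:\ \sigma(j)\ne j}\Delta_{j\sigma(j)}. \tag{5-4}$$

It remains to show that $\Omega\le0$ and $T=-2\pi$.

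*A transposition.* If $\sigma=(j\,l)$, the two sides of $\Gamma$ are opposite, so $\Omega=0$. Put $w=(b_j-b_l)/(a_j-a_l)$. Both $w$ and $-w$ have nonnegative real part, as does $e^{i\theta}w$ for small $\theta<0$. Hence $\operatorname{Arg}w=\pi/2$, so that $\Delta_{jl}=-\pi$ and $T=-2\pi$.

*A longer cycle.* We claim that the simple polygon $\Gamma$ runs clockwise. Suppose that it runs counterclockwise. A horizontal line that avoids the vertices meets the interior in intervals. Each interval has its left end on a descending side $E_l$ and its right end on an ascending side $E_j$. For these two ends, (5-3) gives $\operatorname{Re}a_j-\operatorname{Re}a_l\ge0$. Summing over the intervals and integrating over the height of the line yields

$$\sum_j\operatorname{Re}a_j\operatorname{Im}d_j\ge0 .$$

Multiplying both images by $i$ preserves (5-3) and the orientation, so also $-\sum_j\operatorname{Im}a_j\operatorname{Re}d_j\ge0$. The sum of these two inequalities contradicts (5-2). This proves the claim.

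Cut $\Gamma$ into clockwise triangles. At any point $v$, the signed angles subtended by the sides of such a triangle sum to minus the angle that the triangle occupies around $v$. The contributions of the diagonals cancel, so $\Omega(v)\le0$.

Finally, let $l=\sigma(j)\neq j$. Then $\Delta_{jl}$ is the argument of $-d_l/(a_j-a_l)$ minus that of $-d_j/(a_j-a_l)$. Both numbers lie in the open right half-plane, so $\Delta_{jl}=\operatorname{Arg}(d_l/d_j)$. This is the turning angle of $\Gamma$ at $b_l$. Hence $T=-2\pi$, and (5-4) gives $\Delta\Phi\le-\pi$. □

**Theorem 5** (Bhattacharjee, Campbell, and Shome). *For $k\ge2$ and any $A,B\in\mathbb C^k$, there is a list of at most $k(k-1)$ permutations that contains, for each $r\in\mathbb C$, a permutation optimal at $r$.*

**Proof:** For $k=2$, list both permutations. Let $k\ge3$. By (3-1), it suffices to consider $|r|=1$.

For a generic pair, $\Phi$ has period $2\pi$ and slope $k(k-1)/2$ between ties. Its drops over one turn therefore total $\pi k(k-1)$. By Lemma 4, the ties cut the circle into at most $k(k-1)$ arcs. List the optimal permutation of each arc.

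By Lemma 3, an arbitrary pair is the limit of a sequence of generic ones. Only finitely many lists are possible, so one list serves along a subsequence. For each $r$, the minimum of $G(r,\cdot)$ over this list equals its minimum over all permutations, and this equality passes to the limit. □

For generic images, the proof shows that Step 3 meets at most $k(k-1)$ distinct permutations. Theorem 5 does not count the degenerate simplex pivots that leave the permutation unchanged. We make no claim about Zikan's conjecture that the total number of pivots is quadratic.
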